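\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Div}{div}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H_0^1(\Omega)}

\title[A short proof of degenerate Carleman estimates]
{A short proof of Carleman estimates for parabolic equations
with a single interior degenerate point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $\partial_t-\Div(|x|^\alpha A\nabla)$ with Dirichlet conditions on
a bounded connected $C^2$ domain of $\mathbb R^N$ containing the origin. Here
$N\ge2$, $0<\alpha<2$, and $A$ is symmetric, uniformly elliptic and $C^1$. We
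give a short, self-contained proof of the Carleman estimate of Wu, Hu, Liu and
Yang for control regions $\om_0\ni0$, and hence of null controllability. Their
estimate for $0\notin\om_0$, whose constant depends on the weighted solution,
follows without a second computation and gives approximate controllability.
For a suitable weight, that constant is independent of the large parameters if
the source is zero or the solution is nonzero at time $T/2$. An example shows
that this restriction cannot be dropped for the weights considered.
\end{abstract}

\maketitle

\section{Introduction}

Null controllability of uniformly parabolic equations follows from the global
Carleman estimate of Fursikov and Imanuvilov \cite{FI}; see \cite{Coron,FG} for
expositions. If the diffusion coefficient vanishes somewhere, controllability
depends on where and how fast it vanishes. We refer to \cite{CMV} for
degeneracy on the boundary and to \cite{CFM} for an interior degenerate point
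in one dimension.

Wu, Hu, Liu and Yang \cite{WHLY} studied the operator
$\Div(|x|^\alpha A\nabla)$ in dimension $N\ge2$. Their main result
\cite[Theorem 2.2]{WHLY} is a Carleman estimate for control regions $\om_0$
containing the origin. Its weight is flat near the origin, following
\cite{WHSY}. For $0\notin\om_0$ they state a second estimate, with a constant
depending on the solution \cite[Theorem 2.5]{WHLY}. Each estimate has its own
long computation. Later, unique continuation on annular domains was studied in
\cite{YGZZ} by cut-off and approximation. For $A=I$ and a $C^3$ boundary, Yang,
Guo and Zhong \cite{YGZ} obtained null controllability from regions away from
the origin, by approximation with uniformly parabolic equations. We neither
use nor reprove that result.

The purpose of this paper is to obtain both estimates of \cite{WHLY} from one
short computation. For $0\in\om_0$ one could cut the solution off near the
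origin and quote \cite{FI}, but this only moves the computation into the
reference. We assume no Carleman estimate, no unique continuation theorem and
no lemma of \cite{WHLY}. The argument is shorter for three reasons.
\begin{enumerate}
\item Two energy identities bound all the derivative terms by the source and
the zero-order term. Only the zero-order term remains to be estimated, and no
local gradient term ever has to be removed.
\item We split the conjugated operator so that just two scalar products are
needed. No third derivative of the weight and no second derivative of $A$
occurs. The multiplier field vanishes at the origin, so we need neither
regularity there nor an approximation of the operator.
\item For $0\notin\om_0$ we add a small ball about the origin to $\om_0$, apply
the first estimate, and absorb the ball, where the weight is small.
\end{enumerate}

The method of conjugation and the construction of the weight are those of
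\cite{FI}. Our splitting is a variant of the one in \cite{FG}, and the
multiplier identity goes back to Rellich \cite{Rellich}. Recovering derivatives
by integration by parts is a standard step, used also in \cite{Coron,WHLY}. The
idea of dominating the small ball by the rest of the domain is taken from
\cite[Lemma 4.3]{WHLY}. Our contribution is the shorter arrangement, together
with a sufficient condition for this domination to be uniform in the large
parameters and an example in which uniformity fails.

Section 2 states the results. Section 3 contains the functional setting and the
integration by parts formulas. Section 4 proves the estimates and their
consequences. The example is in the Appendix.

\section{Main results}

Let $\Om\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with
$C^2$ boundary $\Gamma$, outer normal $\nu$, and $0\in\Om$. (Connectedness is
implicit in the construction of the weights in \cite{WHLY}.) Let
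$0<\alpha<2$, $T>0$, $Q=\Om\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Let
$\om_0\subset\Om$ be open and nonempty, and let $A\in C^1(\overline\Om)$ be a
symmetric, uniformly positive definite matrix. We write
\[
 a=|x|^\alpha A,\qquad |p|_a^2=ap\cdot p,\qquad \cA z=\Div(a\nabla z),
\]
and $\Om_\epsilon=\{|x|<\epsilon\}$,
$\Om^\epsilon=\Om\setminus\overline{\Om_\epsilon}$ for small $\epsilon>0$.
The norm and scalar product of $L^2(Q)$ are $\|\cdot\|$ and $(\cdot,\cdot)$.
The energy space is
\[
 \cH=\{z\in W_0^{1,1}(\Om): |\nabla z|_a\in L^2(\Om)\},\qquad
 \|z\|_{\cH}^2=\int_\Om|\nabla z|_a^2 .
\]
For $f,g\in L^2(Q)$ and $z_0,w_T\in L^2(\Om)$, the control system and its
adjoint are
\begin{align}
 z_t-\cA z&=\chi_{\om_0}g\ \text{ in }Q,& z&=0\ \text{ on }\Sigma,&
 z(0)&=z_0,\label{state}\\
 w_t+\cA w&=f\ \text{ in }Q,& w&=0\ \text{ on }\Sigma,&
 w(T)&=w_T.\label{adj}
\end{align}

We call $\eta\in C^2(\overline\Om)$ an \emph{admissible weight} if
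\[
 \eta\ge0,\qquad M:=\max\eta>0,\qquad \eta=0\ \text{ on }\Gamma,\qquad
 \nabla\eta(0)=0 .
\]
Both weights of \cite{WHLY} are admissible. As in that paper, set
\[
 \theta=[t(T-t)]^{-4},\qquad \xi=\theta e^{\lambda(8M+\eta)},\qquad
 \sigma=\theta e^{10\lambda M}-\xi .
\]
Let $s_0=\sup_{(0,T)}(\theta+|\theta'|+|\theta''|)/\theta^2$, which is finite.
For open $G\subset\Om$ define
\begin{align*}
 J_G(w)&=s^3\lambda^4\int_0^T\!\!\int_G e^{-2s\sigma}\xi^3w^2,\\
 I(w)&=\iint_Q e^{-2s\sigma}\Big(\frac{w_t^2+|\cA w|^2}{s\xi}
       +s\lambda^2\xi|\nabla w|_a^2\Big)+J_\Om(w).
\end{align*}

\subsection{Null controllability for the case $0\in\om_0$}

\begin{theorem}\label{T1}
Let $0\in\om_0$, and let $\eta$ be an admissible weight with
$\inf_{\Om\setminus\om_0}|\nabla\eta|_a>0$. There are constants $C$ and
$\lambda_0$, depending only on $\Om,\om_0,\alpha,A,\eta$, such that every
solution of \eqref{adj} satisfies
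\begin{equation}\label{carl}
 I(w)\le C\big(\|e^{-s\sigma}f\|^2+J_{\om_0}(w)\big)
\end{equation}
for all $\lambda\ge\lambda_0$ and $s\ge s_0$.
\end{theorem}

Such weights exist by Lemma \ref{weight}, and they include the weight of
\cite[Lemma 4.1]{WHLY}. Since $|a\nabla\eta\cdot\nabla w|\le C|\nabla w|_a$,
Theorem \ref{T1} contains \cite[Theorem 2.2]{WHLY}, with the full gradient in
place of one directional derivative.

\begin{remark}
The statements in \cite{WHLY} are printed without the factor $e^{-2s\sigma}$
in the integrals involving $w$. The proofs there concern $u=e^{-s\sigma}w$, so
this factor is understood. It is also necessary: take
$w\in C_0^\infty(Q)$ vanishing on $\om_0\times(0,T)$ and let $s\to\infty$.
Remark \ref{uform} gives the version for $u$.
\end{remark}

\begin{corollary}\label{C1}
Let $0\in\om_0$. There is $C>0$ such that all solutions of \eqref{adj} with
$f=0$ satisfy
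\begin{equation}\label{obs}
 \int_\Om w(x,0)^2\le C\int_0^T\!\!\int_{\om_0}w^2 .
\end{equation}
For every $z_0\in L^2(\Om)$ there is $g\in L^2(Q)$ such that the solution of
\eqref{state} satisfies $z(T)=0$.
\end{corollary}

\subsection{Unique continuation and approximate controllability for the case
$0\notin\om_0$}

\begin{theorem}\label{T2}
Let $0\notin\om_0$ and let $w$ solve \eqref{adj}.
\begin{itemize}
\item[(i)] For every admissible weight, $\lambda\ge1$ and $s\ge s_0$,
inequality \eqref{carl} holds with a finite constant depending on
$u=e^{-s\sigma}w$, and thus on $s$ and $\lambda$.
\item[(ii)] Let $\eta$ be the weight of Lemma \ref{weight}, and suppose that
$f=0$ or $w(T/2)\ne0$. Then there are $C$ and $\lambda_0$, depending on $w$ but
not on $s$ or $\lambda$, such that \eqref{carl} holds for all
$\lambda\ge\lambda_0$ and $s\ge s_0$.
\end{itemize}
\end{theorem}

The constant in \cite[Theorem 2.5]{WHLY} is written $C(\om_0,\Om,u)$, and part
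(i) is that statement. If this constant is meant to be independent of $s$, the
statement is false for general $f$, by Proposition \ref{example}. Part (ii)
gives this stronger form under a hypothesis that includes the case $f=0$, the
only one used in the applications.

\begin{corollary}\label{C2}
Let $0\notin\om_0$. If $w$ solves \eqref{adj} with $f=0$ and vanishes on
$\om_0\times(0,T)$, then $w=0$. For every $z_0\in L^2(\Om)$, the final states
$z(T)$ of \eqref{state}, with $g\in L^2(Q)$, are dense in $L^2(\Om)$.
\end{corollary}

\section{Well-posedness and preliminaries}

\subsection{The operator}

Let $z\in\cH$. Then $z\in H^1(\Om^\epsilon)$, with zero trace on $\Gamma$.
Apply the divergence theorem to $z^2|x|^{\alpha-2}x$ on $\Om^\epsilon$. The
flux through the inner sphere is nonpositive, so
\[
 (N-2+\alpha)\int_{\Om^\epsilon}|x|^{\alpha-2}z^2
 \le2\int_{\Om^\epsilon}|x|^{\alpha-1}|z||\nabla z| .
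\]
Using Cauchy--Schwarz and letting $\epsilon\to0$, we get the classical Hardy
inequality
\begin{equation}\label{hardy}
 \int_\Om|x|^{\alpha-2}z^2\le C\int_\Om|\nabla z|_a^2 .
\end{equation}
Since $|x|^{-\alpha}\in L^1(\Om)$, a Cauchy sequence in $\cH$ converges in
$W^{1,1}_0(\Om)$, and then in $\cH$ by Fatou's lemma. Thus $\cH$ is a Hilbert
space, continuously and densely embedded in $L^2(\Om)$. Its scalar product
defines $\cA$ as a nonpositive self-adjoint operator:
\begin{equation}\label{green}
 \int_\Om v\,\cA z=-\int_\Om a\nabla z\cdot\nabla v,
 \qquad z\in D(\cA),\ v\in\cH .
\end{equation}
By the standard variational theory, \eqref{state} and \eqref{adj} have unique
weak solutions in $C([0,T];L^2(\Om))\cap L^2(0,T;\cH)$, given by Duhamel's
formula for $e^{t\cA}$. Away from the origin, $a$ is $C^1$ and uniformly
elliptic, so $D(\cA)\subset H^2(\Om^\epsilon)$ by elliptic regularity
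\cite[\S6.3]{Evans}.

\subsection{Integration by parts}

\begin{lemma}\label{div}
Let $V$ be a vector field in $W^{1,1}(\Om^\epsilon)$ for all small $\epsilon$.
If $\Div V$ and $|V|/|x|$ are integrable on $\Om\setminus\{0\}$, then
$\int_\Om\Div V=\int_\Gamma V\cdot\nu$.
\end{lemma}

\begin{proof}
The function $\epsilon\mapsto\epsilon^{-1}\int_{|x|=\epsilon}|V|$ is integrable
near $0$. Hence $\int_{|x|=\epsilon}|V|\to0$ along a sequence $\epsilon\to0$.
Apply the divergence theorem on $\Om^\epsilon$ along this sequence.
\end{proof}

In particular, $D(\cA)$ is stable under multiplication by any
$h\in C^2(\overline\Om)$ with $\nabla h(0)=0$. Indeed, if $z\in D(\cA)$, then
$hz\in\cH$, and the product rule gives $\Div(a\nabla(hz))\in L^2(\Om)$, because
$\Div(a\nabla h)$ is bounded. For $v\in\cH$, the lemma applies to
$V=v\,a\nabla(hz)$ by \eqref{hardy}, and yields \eqref{green} for $hz$.

For $X\in C^1(\overline\Om;\mathbb R^N)$ with $X(0)=0$, write
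$DX=(\partial_jX_i)_{ij}$ and
\[
 H_X(p)=2(DX\,ap)\cdot p-\big((X\cdot\nabla)a\big)p\cdot p .
\]
Since $|X|\le C|x|$ and $|Da|\le C|x|^{\alpha-1}$, we have
\begin{equation}\label{HX}
 |H_X(p)|\le C_X|p|_a^2,\qquad |X\cdot p|\le C_X|p|_a .
\end{equation}

\begin{lemma}\label{rellich}
If moreover $X\cdot\nu\le0$ on $\Gamma$, then for all $z\in D(\cA)$,
\[
 -2\int_\Om(X\cdot\nabla z)\,\cA z\ge
 \int_\Om\big(H_X(\nabla z)-(\Div X)|\nabla z|_a^2\big).
\]
\end{lemma}

\begin{proof}
Let $V=|\nabla z|_a^2X-2(X\cdot\nabla z)\,a\nabla z$. Away from the origin, the
symmetry of $a$ gives
\[
 \Div V=(\Div X)|\nabla z|_a^2-H_X(\nabla z)-2(X\cdot\nabla z)\,\cA z .
\]
This is integrable by \eqref{HX}, and $|V|\le C|x||\nabla z|_a^2$. On $\Gamma$
the gradient of $z$ is normal, so
$V\cdot\nu=-(X\cdot\nu)|\nabla z|_a^2\ge0$. Apply Lemma \ref{div}.
\end{proof}

\section{Carleman estimates}

One weight serves both cases. We follow the construction in
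\cite[Lemma 1.1]{FI}, keeping a neighbourhood of the origin fixed.

\begin{lemma}\label{weight}
There is an admissible weight $\eta$ such that $\eta=|x|^2$ near $0$, $\eta>0$
in $\Om\setminus\{0\}$, and $\nabla\eta\ne0$ on
$\overline\Om\setminus(\om_0\cup\{0\})$.
\end{lemma}

\begin{proof}
Choose $\eta_0\in C^2(\overline\Om)$, positive in $\Om\setminus\{0\}$, equal to
$|x|^2$ near $0$ and to $\operatorname{dist}(x,\Gamma)$ near $\Gamma$. Its
nonzero critical points form a compact subset of $\Om\setminus\{0\}$. Take
$\psi\in C_0^\infty(\Om\setminus\{0\})$ equal to $1$ on a neighbourhood $O$ of
this set. By Sard's theorem, $\nabla\eta_0$ has arbitrarily small regular
values $p$. For such $p$, the function $\eta_1=\eta_0-\psi\,p\cdot x$ is
positive in $\Om\setminus\{0\}$, and its nonzero critical points lie in $O$.
They are nondegenerate, hence finite in number.

Since $N\ge2$, the set $\Om\setminus\{0\}$ is connected, and we can push these
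points into $\om_0$ along disjoint arcs in it. This gives a diffeomorphism
$\Phi$ of $\overline\Om$ that is the identity near $\Gamma\cup\{0\}$. Take
$\eta=\eta_1\circ\Phi^{-1}$.
\end{proof}

\subsection{The case $0\in\om_0$}

Let $\eta$ be any admissible weight, $\lambda\ge1$ and $s\ge s_0$. In this
subsection $C$ is independent of $s,\lambda,T$ and $w$. Put $\tau=s\xi$ and
$\varphi=-s\sigma$. By the choice of $s_0$, we have $s\theta\ge1$ and
$|\theta'|,|\theta''|\le s\theta^2$. Also
$\tau^2\ge s^2\theta^2e^{16\lambda M}$. Hence
\begin{equation}\label{wt}
 \nabla\varphi=\nabla\tau=\lambda\tau\nabla\eta,\qquad
 \tau\ge e^{8\lambda M},\qquad
 |\tau_t|,\ |\varphi_t|,\ |\varphi_{tt}|\le\tau^2 .
\end{equation}

Call $w$ \emph{regular} if $w\in H^1(0,T;D(\cA))$ and $w$ vanishes near $t=0$
and $t=T$. It suffices to prove inequalities of the form \eqref{carl} for
regular $w$. To see this, let $E_k$ be the spectral projection of $-\cA$ onto
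$[0,k]$. Let $\rho_k(t)\in[0,1]$ vanish within $1/k$ of the endpoints, equal
$1$ beyond distance $2/k$, and satisfy $|\rho_k'|\le k$. For any solution $w$,
the function $w_k=\rho_kE_kw$ is a regular solution with source
$f_k=\rho_kE_kf+\rho_k'E_kw$. For fixed $s,\lambda$ we have
$e^\varphi\le e^{-c\theta}$ with $c>0$, so $w_k\to w$ and
$e^\varphi f_k\to e^\varphi f$ in $L^2(Q)$. The right side of \eqref{carl}
therefore converges, and $I(w)\le\liminf I(w_k)$ by weak lower semicontinuity.

\begin{lemma}\label{energy}
Every solution of \eqref{adj} satisfies
$I(w)\le C\big(\|e^\varphi f\|^2+J_\Om(w)\big)<\infty$.
\end{lemma}

\begin{proof}
Let $w$ be regular. By \eqref{wt}, both functions $b=\tau^{\pm1}e^{2\varphi}$
satisfy $|\nabla b|_a\le C\lambda\tau b$ and $|b_t|\le3\tau^2b$. Multiplying
the equation by $bw$, and then by $bw_t$, gives
\begin{align*}
 \iint_Q b|\nabla w|_a^2
 &=-\iint_Q\big(bfw+w\,a\nabla b\cdot\nabla w+\tfrac12b_tw^2\big),\\
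 \iint_Q bw_t^2
 &=\iint_Q\big(bfw_t+w_t\,a\nabla b\cdot\nabla w
   -\tfrac12b_t|\nabla w|_a^2\big).
\end{align*}
Take $b=\tau e^{2\varphi}$ in the first identity and multiply by $\lambda^2$.
Take $b=\tau^{-1}e^{2\varphi}$ in the second. Young's inequality gives
\begin{align*}
 \iint_Q\lambda^2\tau e^{2\varphi}|\nabla w|_a^2
 &\le C\|e^\varphi f\|^2+CJ_\Om(w),\\
 \iint_Q\tau^{-1}e^{2\varphi}w_t^2
 &\le C\|e^\varphi f\|^2+C\iint_Q\lambda^2\tau e^{2\varphi}|\nabla w|_a^2 .
\end{align*}
The remaining term is handled by $\cA w=f-w_t$. Finally, $J_\Om(w)$ is finite
for every solution because $\tau^3e^{2\varphi}$ is bounded on $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $w$ be regular, and let $\lambda$ be so large that
$\lambda\le e^{8\lambda M}\le\tau$. Put $Y=a\nabla\eta$ and
$\gamma=|\nabla\eta|_a^2$. Since $|\nabla\eta|\le C|x|$, both are $C^1$ on
$\overline\Om$, and $Y(0)=0$. Since $\eta\ge0$ vanishes on $\Gamma$, we have
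$Y\cdot\nu\le0$ there. Define
\[
 X=\lambda\tau Y,\qquad m=\lambda^2\tau\gamma,\qquad
 r=\lambda\tau\Div Y,\qquad q=\lambda^2\tau^2\gamma-\varphi_t .
\]
Then $\Div X=m+r$, $|r|\le C\lambda\tau$ and $|q|\le C\lambda^2\tau^2$. The
function $u=e^\varphi w$ is regular, and the product rule gives
\begin{equation}\label{split}
 P_1u+P_2u=e^\varphi f+ru,
\end{equation}
where
\[
 P_1u=u_t-2X\cdot\nabla u-mu,\qquad P_2u=\cA u+qu .
\]
All error terms will be bounded by
\begin{equation}\label{R}
 R:=\iint_Q\big(\lambda\tau|\nabla u|_a^2+\lambda^3\tau^3u^2\big)
 \le\frac C\lambda\,I(w).
\end{equation}
The inequality holds because
$\nabla u=e^\varphi(\nabla w+\lambda\tau w\nabla\eta)$.

\emph{The product with $qu$.} Integrate by parts in $t$, and apply Lemma
\ref{div} to $qu^2X$. This gives
\[
 (P_1u,qu)=\iint_Q\big(X\cdot\nabla q-\tfrac12q_t+rq\big)u^2 .
\]
By \eqref{wt},
\[
 X\cdot\nabla q=2\lambda^4\tau^3\gamma^2+\lambda^3\tau^3Y\cdot\nabla\gamma
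 -\lambda^2\tau\tau_t\gamma,\qquad
 q_t=2\lambda^2\tau\tau_t\gamma-\varphi_{tt}.
\]
Every term other than $2\lambda^4\tau^3\gamma^2$, including $rq$, is at most
$C\lambda^3\tau^3$ in absolute value. Thus
\begin{equation}\label{first}
 (P_1u,qu)\ge2\iint_Q\lambda^4\tau^3\gamma^2u^2-CR .
\end{equation}

\emph{The product with $\cA u$.} By \eqref{green}, we have $(u_t,\cA u)=0$ and
\[
 -(mu,\cA u)=\iint_Q\big(m|\nabla u|_a^2+u\,a\nabla m\cdot\nabla u\big).
\]
Adding the inequality of Lemma \ref{rellich} and using $\Div X=m+r$, we get
\[
 (P_1u,\cA u)\ge\iint_Q\big(H_X(\nabla u)-r|\nabla u|_a^2
 +u\,a\nabla m\cdot\nabla u\big).
\]
By \eqref{HX} applied to $Y$,
\[
 H_X(p)=\lambda\tau H_Y(p)+2\lambda^2\tau(Y\cdot p)^2\ge-C\lambda\tau|p|_a^2 .
\]
Also $|\nabla m|_a\le C\lambda^3\tau\le C\lambda^2\tau^2$, so
$|u\,a\nabla m\cdot\nabla u|\le
C(\lambda\tau|\nabla u|_a^2+\lambda^3\tau^3u^2)$. Thus
\begin{equation}\label{second}
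 (P_1u,\cA u)\ge-CR .
\end{equation}

\emph{Conclusion.} By \eqref{split},
\[
 (P_1u,P_2u)\le\tfrac14\|P_1u+P_2u\|^2\le\|e^\varphi f\|^2+CR .
\]
Together with \eqref{first} and \eqref{second}, this yields
\[
 \iint_Q\lambda^4\tau^3\gamma^2u^2\le\|e^\varphi f\|^2+CR .
\]
Since $\gamma$ is bounded below on $\Om\setminus\om_0$, it follows that
\[
 J_\Om(w)\le J_{\om_0}(w)+C\|e^\varphi f\|^2+CR .
\]
Lemma \ref{energy} and \eqref{R} now give
\[
 I(w)\le C\big(\|e^\varphi f\|^2+J_{\om_0}(w)\big)+\frac C\lambda\,I(w).
\]
The last term is absorbed for $\lambda\ge2C$.
\end{proof}

\begin{remark}\label{uform}
Besides the formula for $\nabla u$ above, we have
\[
 u_t=e^\varphi(w_t+\varphi_tw),\qquad
 \cA u=e^\varphi\big(\cA w+2X\cdot\nabla w+(m+r+\lambda^2\tau^2\gamma)w\big).
\]
Hence, by \eqref{wt},
\[
 \iint_Q\big(\tau^{-1}(u_t^2+|\cA u|^2)+\lambda^2\tau|\nabla u|_a^2
 +\lambda^4\tau^3u^2\big)\le CI(w).
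\]
So \eqref{carl} also gives the estimates in the form written for $u$ in
\cite[Section 4]{WHLY}.
\end{remark}

\begin{proof}[Proof of Corollary \ref{C1}]
Use the weight of Lemma \ref{weight} and fix $s,\lambda$ in Theorem \ref{T1}.
The function $\xi^3e^{-2s\sigma}$ is bounded on $Q$ and has a positive lower
bound for $T/4\le t\le3T/4$. When $f=0$ we have
$\|w(0)\|_{L^2(\Om)}\le\|w(t)\|_{L^2(\Om)}$, and \eqref{obs} follows.

For $f=0$, the solutions of \eqref{state} and \eqref{adj} satisfy
\begin{equation}\label{dual}
 \int_\Om z(T)w_T=\int_\Om z_0w(0)+(g,\chi_{\om_0}w).
\end{equation}
By \eqref{obs}, the map $\chi_{\om_0}w\mapsto-\int_\Om z_0w(0)$ is a
well-defined bounded functional on a subspace of $L^2(Q)$. If $g$ represents
it, then \eqref{dual} gives $z(T)=0$.
\end{proof}

\subsection{The case $0\notin\om_0$}

For $0\le v\le M$ put $\kappa(v)=e^{10\lambda M}-e^{\lambda(8M+v)}$, so that
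$\sigma=\theta\kappa(\eta)$.

\begin{proof}[Proof of Theorem \ref{T2}]
We begin with (ii). If $f=0$, then $w(T/2)=e^{T\cA/2}w_T$, which by the
spectral theorem vanishes only when $w=0$. So we may assume $w(T/2)\ne0$.

Since $\eta>0$ in $\Om\setminus\{0\}$, there is $d>0$ such that $w(T/2)$ is not
zero on $U=\{\eta>2d\}$. By continuity in $L^2(\Om)$, there are $c,K>0$ and
$\delta\in(0,T/2)$ such that
\[
 \int_Uw(t)^2\ge c\quad\text{for }|t-T/2|\le\delta,\qquad
 \int_\Om w(t)^2\le K\quad\text{for all }t .
\]
Choose $\epsilon$ with $\eta\le d$ on $\Om_\epsilon$. Theorem \ref{T1}, applied
to $\om_0\cup\Om_\epsilon$, gives
\begin{equation}\label{ball}
 I(w)\le C\big(\|e^{-s\sigma}f\|^2+J_{\om_0}(w)+J_{\Om_\epsilon}(w)\big).
\end{equation}

The weight in $J$ is $s^3\lambda^4\xi^3e^{-2s\sigma}$. Let
\[
 W(t)=\lambda^4e^{3\lambda(8M+d)}(s\theta)^3e^{-2s\theta\kappa(d)}
\]
be its value at the level $\eta=d$. The weight is at most $W$ on
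$\Om_\epsilon$ and at least $e^{3\lambda d}W$ on $U$. For large $\lambda$ we
have $\kappa(d)\ge3/2$, and $s\theta\ge1$ always. Hence $W$ decreases as
$\theta$ increases, that is, as $|t-T/2|$ increases. Therefore
\[
 J_{\Om_\epsilon}(w)\le K\int_0^TW
 \le\frac{KT}{2\delta}\int_{|t-T/2|\le\delta}W
 \le\frac{KT}{2\delta c}\,e^{-3\lambda d}J_U(w).
\]
Since $J_U(w)\le I(w)<\infty$, the last term of \eqref{ball} is absorbed for
large $\lambda$, uniformly in $s\ge s_0$. This proves (ii).

For (i), Lemma \ref{energy} shows that $I(w)$ is finite. If the right side of
\eqref{carl} is positive, there is nothing more to prove. If it is zero, then
$f=0$ and $w$ vanishes on $\om_0\times(0,T)$, so $w=0$ by (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
The first assertion follows from Theorem \ref{T2}(ii). For the second, we may
take $z_0=0$ by linearity. If $w_T$ is orthogonal to all the states $z(T)$,
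then \eqref{dual} gives $\chi_{\om_0}w=0$. Hence $w=0$ and $w_T=0$.
\end{proof}

\section{Appendix}

The following example is not used above. It shows that the hypothesis of
Theorem \ref{T2}(ii) cannot be omitted for any admissible weight, and in
particular not for the weights of \cite{WHLY}.

\begin{proposition}\label{example}
Let $0\notin\overline{\om_0}$. There is a solution $w$ of \eqref{adj}, with $f$
bounded and $w=0$ on $\om_0\times(0,T)$, with the following property. For every
admissible $\eta$ and every sufficiently large $\lambda$,
\[
 J_\Om(w)/\|e^{-s\sigma}f\|^2\to\infty\qquad\text{as }s\to\infty .
\]
\end{proposition}

\begin{proof}
Choose $\delta\in(0,T/2)$ with
$\overline{\Om_\delta}\subset\Om\setminus\om_0$, and a nonzero
$\psi\in C_0^\infty(\{0<|x|<1\})$. Let $h$ be smooth, with $h=1$ on
$[0,\delta/2]$ and $h=0$ on $[\delta,\infty)$. Writing $y=t-T/2$, set
\[
 w=h(y)\,y^3\psi(x/y)\quad(y>0),\qquad w=0\quad(y\le0).
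\]
On the support of $w$ we have $cy\le|x|\le y\le\delta$. There
$|w_t|+|\nabla w|\le Cy^2$ and $|D^2w|\le Cy$, so $f=w_t+\cA w$ satisfies
$|f|\le Cy$.

With $\sigma_*=\sigma(0,T/2)$,
\[
 \sigma-\sigma_*=\big(\theta(t)-\theta(T/2)\big)\kappa(\eta(0))
 +\theta(t)\big(\kappa(\eta(x))-\kappa(\eta(0))\big).
\]
For large $\lambda$, the first term is comparable to $e^{10\lambda M}y^2$ on
the support. The second is $O(\lambda e^{9\lambda M}y^2)$, because
$|\eta(x)-\eta(0)|\le C|x|^2$. Thus, for fixed large $\lambda$, there are
$c_1,c_2>0$ with $c_1y^2\le\sigma-\sigma_*\le c_2y^2$ on the support. For large
$s$ it follows that
\begin{align*}
 e^{2s\sigma_*}\|e^{-s\sigma}f\|^2
 &\le C\int_0^\delta y^{N+2}e^{-2sc_1y^2}\,dy\le Cs^{-(N+3)/2},\\
 e^{2s\sigma_*}J_\Om(w)
 &\ge cs^3\int_0^{\delta/2}y^{N+6}e^{-2sc_2y^2}\,dy\ge cs^{-(N+1)/2}.
\end{align*}
The quotient is therefore at least a positive multiple of $s$.
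\end{proof}

\end{document}
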